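# Clustering of diffusion processes with measurable volatility coefficients using high-frequency data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to count and recover the clusters among $J$ diffusion processes, each observed $n$ times on a fixed interval, when the clusters differ in their diffusion coefficients. Kusano and Uchida solved this problem for constant coefficients and fixed $J$. We allow state-dependent coefficients that are only Borel measurable and bounded above and below. The number of processes, the number of clusters and the coefficients may vary with $n$. A minimum-distance estimator built from truncated local times is consistent when the separation exceeds $\{\log(eJ/m)/n\}^{1/2}$ by an arbitrarily slowly diverging factor, where $m$ is the smallest cluster size. For $m\le J^{1/3}$ this order is optimal, even for constant coefficients. For fixed coefficients in a closed class containing the constants, the number of clusters can be estimated consistently if and only if $\log(J/m)=o(n)$ and either $m\to\infty$ or the class has the unique continuation property.

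## 1. Introduction

Clustering a collection of time series means dividing it, without training labels, into groups with similar dynamics; Liao [18] surveys the subject. In the model-based approach each group is described by a stochastic model, and the number of groups becomes a parameter. Xiong and Yeung [23] chose this number by BIC for mixtures of ARMA models. Ren and Barnett [19] proved consistency results for autoregressive mixtures with a fixed number of long series. For general mixtures with a known number of components, Dreveton et al. [7] related the smallest proportion of wrong labels to the Chernoff information.

Diffusion processes are natural models for high-frequency data. De Gregorio and Iacus [4] clustered them by a distance between estimated Markov operators, and Delattre et al. [5] by random effects in the drift. The work closest to ours is that of Kusano and Uchida [16], who considered a fixed number of scalar diffusions with constant diffusion coefficients on a fixed time interval. They proved that a penalized mixture quasi-likelihood estimates the number of clusters and the labels consistently, and that the estimated coefficients are asymptotically normal. They left the state-dependent case open [16, Remark 1].

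State dependence raises two difficulties. First, a path carries information about its coefficient only on the random set that it visits. Even for one path and a parametric model, this causes the nondegeneracy problem studied by Uchida and Yoshida [22]. Second, the quasi-likelihood overfits in large classes, and for measurable coefficients it fails altogether (Remark 3). The classical estimators of a state-dependent coefficient assume a parametric form, as in Genon-Catalot and Jacod [11] and Lejay and Pigato [17], or smoothness, as in Florens-Zmirou [9] and Hoffmann [13].

We treat the state-dependent problem without either assumption. The main tool is an estimator of $\int_x^y\sigma(v)^{-2}dv$ from one discretely observed path. Its error is sub-Gaussian of order $n^{-1/2}$, uniformly over Borel coefficients with given bounds. It leads to the following results.

- The number of clusters, the coefficients and the labels are estimated consistently in any model class, under a separation condition (Theorems 1–3). The numbers of processes and clusters may grow, the clusters may be very unequal in size, and the coefficients may approach each other. No upper bound on the number of clusters has to be known.
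- When small clusters are allowed, the required separation has the order that is already necessary for constant coefficients (Theorem 4).
- For fixed coefficients we determine exactly when a consistent estimator of the number of clusters exists. Our estimator is consistent whenever one does (Theorem 5).

Several ingredients are borrowed. Discrete local times of Tanaka type appear in Bertoin [2]. Selecting the smallest model compatible with the data follows Donoho [6], and Chen and Kalbfleisch [3] used minimum distances to estimate the order of a mixture. The martingale decomposition through a Poisson equation goes back to Gordin and Lifšic [12], and Altmeyer and Chorowski [1] applied semigroup calculus to Riemann sums of occupation functionals. The lower bounds use the sparse-mixture argument of Ingster [14] and the drift representation of Föllmer [10].

Section 2 sets out the model. Section 3 defines the estimators and states the results, and Section 4 gives examples. The proofs are in Section 5, except for those of two lemmas, which are in the Appendix.

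## 2. Model, notation and assumptions

Let $\Theta$ be a set of Borel functions $\sigma:\mathbb R\to(0,\infty)$ such that $\sigma^{-2}$ is locally integrable. It is chosen by the statistician and may consist of all such functions. Functions that agree almost everywhere are identified.

Fix $T>0$. For each $n$ we consider independent processes $X_1,\dots,X_{J_n}$ satisfying
$$
dX_{j,t}=b_{j,t}\,dt+\sigma^*_{z_j}(X_{j,t})\,dW_{j,t},\qquad t\in[0,T].
$$
Here $W_j$ is a Wiener process, and $X_j$ and $b_j$ are progressively measurable with respect to the underlying filtration. The coefficients $\sigma_1^*,\dots,\sigma^*_{G^*}\in\Theta$ are distinct. As in [16], the unknown labels $z_j\in\{1,\dots,G^*\}$ are treated as deterministic. Put $S_g=\{j:z_j=g\}$, and let $m_n$ be an integer with
$$
1\le m_n\le\min_g|S_g|.
$$
We observe $X_{j,t_i}$ for $j\le J_n$ and $0\le i\le n$, where $t_i=ih$ and $h=T/n$. The number $G^*$, the coefficients, the labels, the drifts and the initial laws may all depend on $n$.

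An *interval* means a compact interval of positive length. For intervals $I,I'$ define
$$
\rho_I(\sigma,\tau)^2=\iint_{x,y\in I,\ 0<y-x<1}\Bigl\{\int_x^y\bigl(\sigma(v)^{-2}-\tau(v)^{-2}\bigr)dv\Bigr\}^2dx\,dy,
$$
$$
\rho_{I,I'}(\sigma,\tau)=\inf_{\upsilon\in\Theta}\bigl\{\rho_I(\upsilon,\sigma)+\rho_{I'}(\upsilon,\tau)\bigr\}.
$$
The pseudometric $\rho_I$ vanishes exactly when $\sigma=\tau$ almost everywhere on $I$. The quantity $\rho_{I,I'}$ measures how well a single member of $\Theta$ can imitate $\sigma$ on $I$ and $\tau$ on $I'$. By the triangle inequality,
$$
\rho_{I,I'}\ge\rho_I\qquad\text{if } I\subset I'. \tag{2.1}
$$

In the following assumptions, $d>1$, $K>0$ and the closed set $\mathcal X\subset\mathbb R$ do not depend on $n$ or $j$. The estimators do not use them.

**[A1]** $1/d\le\sigma_g^*\le d$ for all $g$.

**[A2]** $|b_{j,t}|\le K(1+|X_{j,t}|)$ for all $j$ and $t$.

**[A3]** The laws of the initial values $X_{j,0}$ form a tight family and are supported in $\mathcal X$.

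**Remark 1.** The model of [16] satisfies these assumptions with $\mathcal X=\mathbb R$. We do not require the drifts to be Lipschitz, Markovian or common within a cluster. No moments of the initial values are needed.

## 3. Main results

For $v\in\mathbb R$, define the discrete local times by $\hat L_{j,0}=0$ and
$$
\ell_{j,i}(v)=2|X_{j,t_i}-v|\,\mathbf 1\{v\text{ lies strictly between }X_{j,t_{i-1}}\text{ and }X_{j,t_i}\},\qquad \hat L_{j,i}=\sum_{l=1}^i\ell_{j,l}.
$$
Let $0<a\le1$. We say that $X_j$ *covers* an interval $I$ *at level* $a$ if
$$
I\subset\bigl[\min_iX_{j,t_i},\ \max_iX_{j,t_i}\bigr]\quad\text{and}\quad \mathrm{Leb}\{v\in I:\hat L_{j,n}(v)<a\}\le 1/n .
$$
Set
$$
A_{j,n}(a,x,y)=h\sum_{i=0}^{n-1}\mathbf 1_{[x,y]}(X_{j,t_i})\bigl(a-\hat L_{j,i}(X_{j,t_i})\bigr)_+ .
$$

To motivate this statistic, let $X$ have coefficient $\sigma$ and local time $L$. If $L_T\ge a$ on $[x,y]$, the occupation formula gives
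$$
\int_0^T\mathbf 1_{[x,y]}(X_t)\bigl(a-L_t(X_t)\bigr)_+dt=\frac{a^2}{2}\int_x^y\sigma(v)^{-2}dv .
$$
Only the first $a$ units of local time at each state are used. The right-hand side therefore does not depend on the path, and different paths can be compared without smoothing.

Let $\nu$ be the probability measure $\frac12e^{-|x|}\,da\,dx\,dy$ on $\{0<a<1,\ 0<y-x<1\}$. Define
$$
D_{j,n}(\sigma)^2=\int\mathbf 1\{X_j\text{ covers }[x,y]\text{ at level }a\}\Bigl\{A_{j,n}(a,x,y)-\frac{a^2}2\int_x^y\sigma(v)^{-2}dv\Bigr\}^2d\nu .
$$
For a tuning sequence $\lambda_n>0$ and $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_G)\in\Theta^G$, put
$$
\mathbf F_n(\boldsymbol\sigma)=\frac1{J_n}\sum_{j=1}^{J_n}\exp\Bigl\{\frac n{\lambda_n}\min_{g\le G}D_{j,n}(\sigma_g)^2\Bigr\}.
$$

We begin with the number of clusters, which we estimate by
$$
\hat G_n=\min\bigl\{G\ge1:\ \mathbf F_n(\boldsymbol\sigma)<2\text{ for some }\boldsymbol\sigma\in\Theta^G\bigr\}.
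$$
If there is no such $G$, all our estimators are defined arbitrarily. The tuning sequence satisfies the following condition.

**[B]** $\lambda_n\to\infty$.

Write
$$
r_n=\Bigl\{\frac{\lambda_n\log(eJ_n/m_n)}{n}\Bigr\}^{1/2}.
$$
We use either of two separation conditions, with the convention $\min\emptyset=\infty$.

**[C1]** $m_n/\log(2G^*)\to\infty$, and for some interval $I_0$,
$$
r_n^{-1}\min_{g\ne k}\rho_{I_0}(\sigma_g^*,\sigma_k^*)\to\infty .
$$

**[C2]** $\log G^*=O(m_n)$, and for all intervals $I,I'$ centred at points of $\mathcal X$,
$$
r_n^{-1}\min_{g\ne k}\rho_{I,I'}(\sigma_g^*,\sigma_k^*)\to\infty .
$$

Condition [C1] concerns large clusters, whose coefficients need only differ somewhere. Condition [C2] also allows clusters with a single member.

**Theorem 1.** Assume [A1]–[A3] and [B]. Then $\mathbb P(\hat G_n\le G^*)\to1$. If [C1] or [C2] also holds, then
$$
\mathbb P(\hat G_n=G^*)\to1 .
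$$

**Remark 2.** In the setting of [16], Theorem 1 applies to every $\lambda_n\to\infty$ with $\lambda_n=o(n)$; see Example 1. This is the range allowed there for the increments of the penalty.

**Remark 3.** Our criterion differs from the penalized quasi-likelihood of [16], which cannot work in this generality. Let $\Theta$ consist of all Borel functions with values in $[1/d,d]$. Let $J$ be fixed, and let $X_j=\sigma^*_{z_j}W_j$ with constant $\sigma_g^*$. The states $X_{j,t_i}$ with $i\ge1$ are almost surely distinct and nonzero. One member of $\Theta$ therefore maximizes all terms of the Gaussian quasi-likelihood simultaneously, apart from the $J$ initial terms. Further components gain only $O_p(1)$, so a penalty with diverging increments selects one cluster, whatever $G^*$ is.

We turn to the coefficients. Let $(\hat\sigma_{1,n},\dots,\hat\sigma_{\hat G_n,n})\in\Theta^{\hat G_n}$ be a measurable choice of a vector with $\mathbf F_n<2$. Such a choice exists: $\Theta$ is separable for locally uniform convergence of the primitives of $\sigma^{-2}$, and $\mathbf F_n$ is continuous for this convergence.

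**Theorem 2.** Assume [A1]–[A3] and [B].

(a) Under [C1], for every interval $I$ there is a constant $C$ such that, with probability tending to one, some bijection $\iota:\{1,\dots,G^*\}\to\{1,\dots,\hat G_n\}$ satisfies
$$
\max_g\rho_I(\hat\sigma_{\iota(g),n},\sigma_g^*)\le Cr_n .
$$

(b) Under [C2], for every $\varepsilon>0$ there are a constant $C$ and a finite family $\mathcal I$ of intervals such that, for large $n$ and with probability at least $1-\varepsilon$, some bijection $\iota$ satisfies
$$
\max_g\min_{I\in\mathcal I}\rho_I(\hat\sigma_{\iota(g),n},\sigma_g^*)\le Cr_n .
$$

For the labels, let $\hat Z_{j,n}$ be the smallest minimizer of $g\mapsto D_{j,n}(\hat\sigma_{g,n})$. Functions have no natural order, so we state consistency in a form that does not depend on the numbering of the clusters.

**Theorem 3.** Assume [A1]–[A3] and [B]. Suppose that [C2] holds, or that [C1] holds for every interval $I_0$ centred at a point of $\mathcal X$. Then
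$$
\max_{j,l\le J_n}\mathbb P\Bigl(\mathbf 1\{\hat Z_{j,n}=\hat Z_{l,n}\}\ne\mathbf 1\{z_j=z_l\}\Bigr)\to0 .
$$

**Corollary 1.** Under the assumptions of Theorem 3, let $J_n$ be bounded. With probability tending to one, the estimated partition equals $\{S_1,\dots,S_{G^*}\}$. Hence any estimator refitted on the estimated clusters has the same limit law as on the true clusters.

In particular, in the model of [16], let $\check\sigma_{1,n}^2\le\check\sigma^2_{2,n}\le\cdots$ be the averages of $T^{-1}\sum_i(X_{j,t_i}-X_{j,t_{i-1}})^2$ over the estimated clusters. Then the variables $\sqrt n(\check\sigma_{g,n}-\sigma_g^*)$ converge jointly in law to independent $N\bigl(0,\sigma_g^{*2}/(2|S_g|)\bigr)$ variables.

This is the limit law in [16, Theorem 2]. For smooth parametric families, the mixed normal limits of [11, 22] transfer in the same way, under the conditions of those papers.

The last two theorems concern optimality. The first uses only constant coefficients and zero drift.

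**Theorem 4.** Let $J_n\ge3m_n$, $0<\delta_n\le1/2$ and
$$
n\delta_n^2\le\log(J_n/m_n^2)+O(1).
$$
Let $\tilde G_n$ be any estimator with $\mathbb P(\tilde G_n=1)\to1$ when $X_j=W_j$ for all $j$. Then there are labels with $|S_1|,|S_2|\ge m_n$ such that $\mathbb P(\tilde G_n=1)\to1$ also when $X_j=\sigma^*_{z_j}W_j$, with $\sigma_1^*=1$ and $\sigma_2^*=\sqrt{1-\delta_n}$.

**Remark 4.** For these two coefficients $\rho_I\asymp\delta_n$. If $m_n\le J_n^{1/3}$, then $\log(J_n/m_n^2)\ge\frac13\log J_n$. Since $\lambda_n$ may diverge arbitrarily slowly, the order $\{\log(eJ_n/m_n)/n\}^{1/2}$ in Theorem 1 is then optimal. It is also optimal for bounded $J_n\ge 3m_n$. We do not claim that it is optimal for large balanced clusters.

For fixed coefficients the answer is complete for all cluster sizes. Call $\Theta$ a *closed class* if, for some $d>1$, its members take values in $[1/d,d]$, it contains the constants in $[1/d,d]$, and $\{\sigma^{-2}:\sigma\in\Theta\}$ is weak\* closed in $L^\infty(\mathbb R)$. Say that $\Theta$ has the *unique continuation property* if two members that agree almost everywhere on an interval agree almost everywhere on $\mathbb R$.

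Given sequences with $J_n\ge2m_n$, call an estimator $\tilde G_n$ *consistent on* $(\Theta,J_n,m_n)$ if $\mathbb P(\tilde G_n=G^*)\to1$ for every sequence of models in Section 2 that satisfies [A1]–[A3] and in which $G^*$ and $\sigma_1^*,\dots,\sigma^*_{G^*}$ do not depend on $n$.

**Theorem 5.** Let $\Theta$ be a closed class and $J_n\ge2m_n$. An estimator consistent on $(\Theta,J_n,m_n)$ exists if and only if both of the following hold:

(i) $\log(J_n/m_n)=o(n)$;

(ii) $m_n\to\infty$, or $\Theta$ has the unique continuation property.

In that case $\hat G_n$ is consistent for every $\lambda_n\to\infty$ with $\lambda_n\log(eJ_n/m_n)=o(n)$.

## 4. Examples

**Example 1 (constant and finite-dimensional models).** Let $V$ be a finite-dimensional space of bounded Borel functions in which no nonzero element vanishes almost everywhere on an interval. Suppose that $\sigma^{-2}\in V$ for all $\sigma\in\Theta$. Each $\rho_I$ comes from a norm on $V$, so
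$$
\rho_{I,I'}(\sigma,\tau)\ge c_{I,I'}\|\sigma^{-2}-\tau^{-2}\|_\infty
$$
with $c_{I,I'}>0$. For bounded $G^*$, condition [C2] holds whenever the gaps between the parameters are of larger order than $r_n$. Theorem 2 then gives the rate $O_p(r_n)$ for the parameters. The setting of [16] is the case of constant functions, fixed $J$ and fixed gaps.

**Example 2 (no model, common initial value).** Let $\Theta$ be unrestricted and $\mathcal X=\{x_0\}$. Let $J$ be fixed and $\lambda_n=o(n)$. Intervals centred at $x_0$ are nested. By (2.1), condition [C2] holds for fixed coefficients as soon as no two of them agree almost everywhere near $x_0$. They may, for instance, differ only on a Cantor set of positive measure.

Two clusters with $\sigma_2^{*-2}=\sigma_1^{*-2}+\delta_nf$ are also recovered if $n\delta_n^2/\lambda_n\to\infty$. Here $f$ is any fixed bounded function that does not vanish almost everywhere near $x_0$. Neither $f$ nor $\sigma_1^*$ has to be known or continuous.

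**Example 3 (no model, large clusters).** Let $\Theta$ be unrestricted and let the coefficients be fixed. Suppose that $J_n\to\infty$ and $m_n\ge cJ_n$. Then [C1] holds for every $\lambda_n=o(n)$. No relation between $J_n$ and $n$ is required, and the coefficients need only be distinct.

**Example 4 (analytic and smooth classes).** Let $\Theta$ consist of all $\sigma:\mathbb R\to[1/d,d]$ such that $\sigma^{-2}$ extends holomorphically to $\{|\operatorname{Im}\zeta|<1\}$ with modulus at most $2d^2$. This class is closed by Montel's theorem and has the unique continuation property. A fixed number of processes can thus be clustered consistently even if their ranges are disjoint.

In contrast, a closed class containing a compactly supported perturbation of a constant lacks this property. Hölder balls are examples. For such a class, $m_n\to\infty$ is necessary in Theorem 5.

## 5. Proofs

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $d$, $K$ and $T$. When treating one process, we drop the index $j$ and write $\sigma$ for its coefficient. We also write
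$$
q=\sigma^{-2},\qquad \Delta_i=X_{t_i}-X_{t_{i-1}},\qquad X^*=\sup_{t\le T}|X_t|.
$$

We use the following standard facts; see [15, Section 5.5] and [20, Section VII.3]. For Borel $\sigma$ with values in $[1/d,d]$, the equation $dX_t=\sigma(X_t)dW_t$ has a weak solution for every initial law, and this solution is unique in law. It is a Markov process whose semigroup $(P_t)$ is strongly continuous on $C_0(\mathbb R)$. Every $u$ in the domain of its generator $\mathcal L$ has an absolutely continuous derivative, and $u''=2q\,\mathcal Lu$ almost everywhere.

Let $\mathbb Q$ be the law of this driftless solution with the same initial law as $X$.

**Lemma 1.** Assume [A1] and [A2].

(a) With $M^*=\sup_{t\le T}|\int_0^t\sigma(X_s)dW_s|$, we have
$$
X^*\le C\bigl(1+\min_{s\le T}|X_s|+M^*\bigr),\qquad \mathbb P(M^*>u)\le2e^{-cu^2}.
$$

(b) For $R\ge1$ and every Borel set of paths $E\subset\{X^*\le R\}$,
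$$
\mathbb P(X\in E)\le e^{CR^2}\mathbb Q(E)^{1/2},\qquad \mathbb Q(E)\le e^{CR^2}\mathbb P(X\in E)^{1/2}.
$$

*Proof.* For all $s,t\in[0,T]$,
$$
|X_t|\le|X_s|+2M^*+K\Bigl|\int_s^t(1+|X_u|)du\Bigr|.
$$
Gronwall's inequality, applied forwards and backwards from $s$, gives the first bound in (a). The second is the exponential inequality for a martingale with quadratic variation at most $d^2T$.

For (b), let $\tau=\inf\{t:|X_t|>R\}\wedge T$. Let $Z$ be the terminal value of the stochastic exponential of $-\int_0^{\cdot\wedge\tau}b_t\sigma(X_t)^{-1}dW_t$. The integrand is bounded by $2dKR$. Hence $\mathbb P'=Z\cdot\mathbb P$ is a probability measure, and both $\mathbb EZ^2$ and $\mathbb E'Z^{-2}$ are at most $e^{CR^2}$.

Under $\mathbb P'$, the process solves the driftless equation up to $\tau$. Continuing it after $\tau$ by a driftless solution gives a process with law $\mathbb Q$. Thus $\mathbb P'(X\in E)=\mathbb Q(E)$, and the Cauchy–Schwarz inequality yields both bounds. ∎

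Under [A3], part (a) shows that the variables $X_j^*$ form a tight family. The next lemma takes the place of a smoothness assumption.

**Lemma 2.** Assume [A1]. There is a linear operator $\Gamma$ on the bounded Borel functions, given by a signed kernel, such that $\sup|\Gamma f|\le C\sup|f|$ and
$$
\frac1h\int_0^hP_sf\,ds-f=P_h\Gamma f-\Gamma f
$$
everywhere. The constant $C$ depends only on $d$.

*Proof.* See Appendix 6.1. ∎

For $0<a\le1$ and $0<y-x\le1$, put
$$
R_n(a,x,y)=\mathbf 1\{X\text{ covers }[x,y]\text{ at level }a\}\,\Bigl|A_n(a,x,y)-\frac{a^2}2\int_x^yq(v)dv\Bigr| .
$$

**Lemma 3.** Assume [A1]. For all such $a,x,y$ and all $t>0$,
$$
\mathbb Q\bigl(R_n(a,x,y)>t\bigr)\le Ce^{-cnt^2}.
$$

*Proof.* Since $R_n\le T+d^2$, it suffices to consider $t\le1$. Let $\mathbb E_i$ denote conditional expectation under $\mathbb Q$ given the path up to $t_i$. We have $\mathbb E_{i-1}e^{u\Delta_i}\le e^{u^2d^2h/2}$ for all real $u$, and hence
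$$
\mathbb E_{i-1}\exp\{\Delta_i^2/(4d^2h)\}\le\sqrt2 . \tag{5.1}
$$
Define
$$
\varphi_i=\mathbf 1_{[x,y]}\,(a-\hat L_{i-1})_+,\qquad w_i=\Gamma\varphi_i,\qquad Y_i=\int\varphi_i\,\ell_i\,q\,dv .
$$
The functions $\varphi_i$ and $w_i$ are determined by the path up to $t_{i-1}$. Moreover, $0\le\varphi_i\le1$ and $A_n=h\sum_{i=1}^n\varphi_i(X_{t_{i-1}})$. We compare $\sum_iY_i$ first with $A_n$ and then with $\frac{a^2}2\int_x^yq$.

*Step 1.* Let $f$ be a bounded Borel function with compact support, and let $\Phi''=2fq$. Taylor's formula gives
$$
\int f\ell_iq\,dv=\Phi(X_{t_i})-\Phi(X_{t_{i-1}})-\Phi'(X_{t_{i-1}})\Delta_i .
$$
The derivative $\Phi'$ is bounded. By the Itô–Tanaka and occupation formulas, the conditional mean of the right-hand side is $\int_0^hP_sf(X_{t_{i-1}})ds$. By the Markov property we may take $f=\varphi_i$. Lemma 2 then shows that
$$
N_i=Y_i-h\varphi_i(X_{t_{i-1}})-h\{w_i(X_{t_i})-w_i(X_{t_{i-1}})\}
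$$
satisfies $\mathbb E_{i-1}N_i=0$.

Since $\int\ell_i\,dv=\Delta_i^2$, we have $|N_i|\le d^2\Delta_i^2+Ch$. By (5.1), $\mathbb E_{i-1}e^{uN_i/h}\le e^{Cu^2}$ for $|u|\le c$. Markov's inequality with $|u|$ a small multiple of $t$ gives
$$
\mathbb Q\Bigl(\Bigl|\sum_iN_i\Bigr|>t\Bigr)\le2e^{-cnt^2},\qquad t\le1. \tag{5.2}
$$

We also have $\sup|\varphi_{i+1}-\varphi_i|\le\sup\ell_i\le2|\Delta_i|$, so $\sup|w_{i+1}-w_i|\le C|\Delta_i|$. Summation by parts gives
$$
\sum_{i=1}^n\{w_i(X_{t_i})-w_i(X_{t_{i-1}})\}=w_n(X_T)-w_1(X_0)+\sum_{i=1}^{n-1}(w_i-w_{i+1})(X_{t_i}).
$$
Put $V=\sum_i\Delta_i^2$. Since $\sum_i|\Delta_i|\le(nV)^{1/2}$, we obtain
$$
\Bigl|\sum_iY_i-A_n\Bigr|\le\Bigl|\sum_iN_i\Bigr|+Cn^{-1/2}(1+V^{1/2}). \tag{5.3}
$$

*Step 2.* Let $H(u)=\int_0^u(a-s)_+ds$ for $u\ge0$. Its derivative is 1-Lipschitz with values in $[0,1]$. Therefore
$$
|H(\hat L_i)-H(\hat L_{i-1})-H'(\hat L_{i-1})\ell_i|\le\min(\ell_i,\ell_i^2).
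$$
Note that $\int\ell_i^2\,dv=\frac43|\Delta_i|^3$, and put $U=\sum_i\min(\Delta_i^2,\Delta_i^4)$. Summing over $i$ and using the Cauchy–Schwarz inequality, we get
$$
\Bigl|\int_x^yH(\hat L_n)q\,dv-\sum_iY_i\Bigr|\le C\sum_i\min(\Delta_i^2,|\Delta_i|^3)\le C(VU)^{1/2}. \tag{5.4}
$$
If $X$ covers $[x,y]$ at level $a$, then $H(\hat L_n)=a^2/2$ on $[x,y]$ outside a set of measure at most $1/n$. In that case
$$
\Bigl|\int_x^yH(\hat L_n)q\,dv-\frac{a^2}2\int_x^yq\,dv\Bigr|\le\frac{d^2}n . \tag{5.5}
$$

*Step 3.* By (5.1), there is a constant $C_1$ with $\mathbb Q(V>C_1)\le e^{-n}$. For small $c$, (5.1) also gives
$$
\mathbb E_{i-1}\exp\{cn\min(\Delta_i^2,\Delta_i^4)\}\le1+cn\,\mathbb E_{i-1}\bigl[\Delta_i^4e^{cn\Delta_i^2}\bigr]\le1+C/n .
$$
Thus $e^{cnU}$ has bounded mean, and $\mathbb Q(U^{1/2}>t)\le Ce^{-cnt^2}$. On $\{V\le C_1\}$, (5.3)–(5.5) yield
$$
R_n\le\Bigl|\sum_iN_i\Bigr|+CU^{1/2}+Cn^{-1/2}.
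$$
Together with (5.2), this proves the lemma when $nt^2$ exceeds a large constant. For the remaining $t$ it holds after increasing $C$. ∎

**Proposition 1.** Assume [A1] and [A2]. For all $n$ and $j$,
$$
\mathbb E\exp\{cn\,D_{j,n}(\sigma^*_{z_j})^2\}\le C .
$$

*Proof.* If $R_n(a,x,y)>0$, the path visits $x$, so $X^*\le C(1+|x|+M^*)$ by Lemma 1(a). Lemmas 1 and 3 give, for all $u>0$,
$$
\mathbb P(R_n>t)\le2e^{-cu^2}+e^{C(1+x^2+u^2)}e^{-cnt^2}.
$$
Taking $u^2$ to be a small multiple of $nt^2$, we obtain $\mathbb P(R_n>t)\le e^{C(1+x^2)-cnt^2}$. Integration in $t$ then gives constants $c_2,C_2$ such that
$$
\mathbb E\exp\{c_2nR_n^2-C_2(1+x^2)\}\le1 .
$$
We have $D_{j,n}(\sigma^*_{z_j})^2=\int R_n^2\,d\nu$. Jensen's inequality with respect to $\nu$ yields
$$
\mathbb E\exp\{c_2nD_{j,n}(\sigma^*_{z_j})^2\}\le\exp\Bigl\{C_2\int(1+x^2)\,d\nu\Bigr\}<\infty. \qquad\blacksquare
$$

**Lemma 4.** Assume [A1]–[A3].

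(a) For every $\varepsilon>0$ there are $a\in(0,1)$ and a finite family $\mathcal I$ of intervals centred at points of $\mathcal X$ with the following property. For large $n$, each $X_j$ covers some member of $\mathcal I$ at level $a$ with probability at least $1-\varepsilon$.

(b) For every interval $I$ there are $a,p\in(0,1)$ such that, for large $n$, each $X_j$ covers $I$ at level $a$ with probability at least $p$.

*Proof.* See Appendix 6.2. ∎

**Lemma 5.** Let $\sigma,\tau\in\Theta$.

(a) If $X_j$ covers $I$ at level $a$, then $\rho_I(\sigma,\tau)\le C_{I,a}\{D_{j,n}(\sigma)+D_{j,n}(\tau)\}$, where $C_{I,a}$ depends only on $I$ and $a$.

(b) If $X_j$ stays in $I$, then $|D_{j,n}(\sigma)-D_{j,n}(\tau)|\le\rho_I(\sigma,\tau)$.

*Proof.* By Minkowski's inequality, the $L^2(\nu)$ norm of
$$
(a',x,y)\longmapsto\mathbf 1\{X_j\text{ covers }[x,y]\text{ at level }a'\}\,\frac{a'^2}2\int_x^y(\sigma^{-2}-\tau^{-2})\,dv
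$$
lies between $|D_{j,n}(\sigma)-D_{j,n}(\tau)|$ and $D_{j,n}(\sigma)+D_{j,n}(\tau)$. In (a), the indicator equals one whenever $[x,y]\subset I$ and $a/2\le a'\le a$, and the density of $\nu$ is bounded below there. In (b), the indicator vanishes unless $[x,y]\subset I$, and the density is at most one. ∎

For $\kappa\ge1$, call an index $j$ *$\kappa$-regular* if
$$
D_{j,n}(\sigma^*_{z_j})\le\kappa r_n\quad\text{and}\quad\min_{g\le\hat G_n}D_{j,n}(\hat\sigma_{g,n})\le\kappa r_n .
$$
If $j$ is $\kappa$-regular and $X_j$ covers $I$ at level $a$, Lemma 5(a) gives
$$
\rho_I(\hat\sigma_{\hat Z_{j,n},n},\sigma^*_{z_j})\le2\kappa C_{I,a}\,r_n . \tag{5.6}
$$

**Proposition 2.** Assume [A1], [A2] and [B]. There are events $E_n$ with $\mathbb P(E_n)\to1$ on which $\hat G_n\le G^*$ and, for every $\kappa\ge1$, at most $4e^{-\kappa^2}m_n$ indices fail to be $\kappa$-regular.

*Proof.* Put
$$
\mathbf F_n^*=J_n^{-1}\sum_j\exp\{nD_{j,n}(\sigma^*_{z_j})^2/\lambda_n\},\qquad E_n=\{\mathbf F_n^*<2\}.
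$$
We have $\mathbf F_n^*\ge1$. For large $n$, Proposition 1 and Jensen's inequality give $\mathbb E\mathbf F_n^*\le C^{1/(c\lambda_n)}\to1$. Hence $\mathbb P(E_n)\to1$.

On $E_n$ we have $\mathbf F_n(\sigma_1^*,\dots,\sigma_{G^*}^*)\le\mathbf F_n^*<2$. Thus $\hat G_n\le G^*$, and the estimated vector also satisfies $\mathbf F_n<2$. The number of indices that violate a given one of the two regularity inequalities is therefore at most
$$
2J_n\exp(-\kappa^2nr_n^2/\lambda_n)=2J_n(eJ_n/m_n)^{-\kappa^2}\le2e^{-\kappa^2}m_n. \qquad\blacksquare
$$

**Proof of Theorems 1 and 2.** Proposition 2 gives the first assertion of Theorem 1. We work on $E_n$.

Assume [C1], and let $I\supset I_0$. Take $a,p$ from Lemma 4(b). By independence and the Chernoff bound, with probability at least $1-G^*e^{-pm_n/8}\to1$, every cluster contains at least $pm_n/2$ processes that cover $I$ at level $a$. Choose $\kappa$ with $4e^{-\kappa^2}<p/2$. Then every $S_g$ contains a $\kappa$-regular index $j_g$ such that $X_{j_g}$ covers $I$ at level $a$.

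Put $\iota(g)=\hat Z_{j_g,n}$. By (5.6),
$$
\rho_I(\hat\sigma_{\iota(g),n},\sigma_g^*)\le2\kappa C_{I,a}r_n .
$$
If $\iota(g)=\iota(k)$, it follows that $\rho_{I_0}(\sigma_g^*,\sigma_k^*)\le4\kappa C_{I,a}r_n$. For large $n$ this forces $g=k$. Hence $\iota$ is injective, so $\hat G_n=G^*$ and $\iota$ is a bijection. Since $\rho_I$ increases with $I$, this proves Theorem 1 under [C1] and Theorem 2(a).

Now assume [C2], so that $G^*\le C_0^{m_n}$ for some $C_0\ge1$. Let $\varepsilon>0$ satisfy $2C_0\sqrt\varepsilon<1$, and take $a$ and $\mathcal I$ from Lemma 4(a). In a cluster of size $s$, the probability that at least half of the processes cover no member of $\mathcal I$ at level $a$ is at most $2^s\varepsilon^{s/2}$. The probability that this happens in some cluster is at most
$$
(2C_0\sqrt\varepsilon)^{m_n}\le2C_0\sqrt\varepsilon .
$$
Outside this event, since $4e^{-4}<1/2$, every $S_g$ contains a 2-regular index $j_g$ such that $X_{j_g}$ covers some $I_g\in\mathcal I$ at level $a$. With $\iota(g)=\hat Z_{j_g,n}$, (5.6) gives
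$$
\rho_{I_g}(\hat\sigma_{\iota(g),n},\sigma_g^*)\le C_\varepsilon r_n\qquad\text{for all }g, \tag{5.7}
$$
where $C_\varepsilon$ does not depend on $n$.

If $\iota(g)=\iota(k)$, then $\rho_{I_g,I_k}(\sigma_g^*,\sigma_k^*)\le2C_\varepsilon r_n$. As $\mathcal I$ is finite, [C2] forces $g=k$ for large $n$. Again $\hat G_n=G^*$ and $\iota$ is a bijection. The exceptional probability is at most $2C_0\sqrt\varepsilon+o(1)$, and $\varepsilon$ is arbitrary. This proves Theorem 1 under [C2] and Theorem 2(b). ∎

**Proof of Theorem 3.** By passing to subsequences, we may assume that $m_n$ is bounded or tends to infinity. Fix a small $\varepsilon>0$, and take $a$ and $\mathcal I$ from Lemma 4(a). By tightness, there is an interval $I^*$ that contains all members of $\mathcal I$ and in which each $X_j$ stays with probability at least $1-\varepsilon$.

By the preceding proof, outside an event of probability $O(\sqrt\varepsilon)+o(1)$ there is a bijection $\iota$ satisfying (5.7). Under [C2] we have $I_g\in\mathcal I$, and under the other hypothesis we take $I_g=I^*$. In both cases, using (2.1) in the second,
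$$
r_n^{-1}\min_{I\in\mathcal I}\min_{k\ne g}\rho_{I,I_g}(\sigma_k^*,\sigma_g^*)\to\infty, \tag{5.8}
$$
uniformly over the possible choices of the $I_g$.

We claim that, for some $\kappa$, each index $j$ is $\kappa$-regular with probability at least $1-\varepsilon-o(1)$, uniformly in $j$. If $m_n$ is bounded, this follows from Proposition 2 by choosing $\kappa$ with $4e^{-\kappa^2}m_n<1$.

Let $m_n\to\infty$. Apply the first argument of the preceding proof to the single cluster $S_{z_j}$ and the interval $I^*$. With probability tending to one, it yields an index $k$ with $\rho_{I^*}(\hat\sigma_{k,n},\sigma^*_{z_j})\le C_\varepsilon'r_n$. Since $nr_n^2\to\infty$, Proposition 1 gives $D_{j,n}(\sigma^*_{z_j})\le r_n$ with probability tending to one. If $X_j$ also stays in $I^*$, Lemma 5(b) yields $D_{j,n}(\hat\sigma_{k,n})\le(1+C_\varepsilon')r_n$. This proves the claim.

Suppose that $j$ is $\kappa$-regular and that $X_j$ covers some $I\in\mathcal I$ at level $a$. Write $\hat Z_{j,n}=\iota(g)$. By (5.6) and (5.7),
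$$
\rho_{I,I_g}(\sigma^*_{z_j},\sigma_g^*)\le(2\kappa C_{I,a}+C_\varepsilon)r_n .
$$
For large $n$, (5.8) gives $g=z_j$. Thus, for any $j$ and $l$, both $\hat Z_{j,n}=\iota(z_j)$ and $\hat Z_{l,n}=\iota(z_l)$ hold outside an event of probability $O(\sqrt\varepsilon)+o(1)$. This bound is uniform in $j$ and $l$, and we let $\varepsilon\to0$. ∎

**Proof of Corollary 1.** A union bound over the pairs in Theorem 3 gives the first assertion. In the model of [16], Lemma 1 of that paper states that
$$
\sqrt n\Bigl\{T^{-1}\sum_i(X_{j,t_i}-X_{j,t_{i-1}})^2-\sigma_{z_j}^{*2}\Bigr\}
$$
converges in law to $N(0,2\sigma_{z_j}^{*4})$. The true constants are numbered in increasing order there, so sorting identifies the clusters with probability tending to one. Independence and the delta method complete the proof. ∎

Both lower bounds use the following construction. Let $J_n\ge3m_n$, $\pi_n=m_n/J_n$ and $0<\delta\le1/2$. For a path $X$ with increments $\Delta_i$, put
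$$
f_\delta(\xi)=\frac1{\sqrt{1-\delta}}\exp\Bigl\{-\frac{\delta\xi^2}{2(1-\delta)}\Bigr\},\qquad
\Lambda_n(X)=1-\pi_n+\pi_n\prod_{i=1}^nf_\delta(\Delta_i/\sqrt h).
$$
Let $\mathbb M_n$ be the law of the observations of $J_n$ independent paths, each with density $\Lambda_n$ with respect to Wiener measure.

**Lemma 6.** For every estimator $\tilde G_n$ there are labels with $|S_1|,|S_2|\ge m_n$ such that, for $X_j=\sigma^*_{z_j}W_j$ with $\sigma_1^*=1$ and $\sigma^*_2=\sqrt{1-\delta}$,
$$
\mathbb P(\tilde G_n\ne1)\le4\,\mathbb M_n(\tilde G_n\ne1).
$$

*Proof.* The function $f_\delta$ is the density of $N(0,1-\delta)$ with respect to $N(0,1)$. Hence $\mathbb M_n$ is the mixture of these models obtained by giving each process the label 2 independently with probability $\pi_n$.

The number $N$ of such labels is binomial with integer mean $m_n$, which is therefore also a median. Chebyshev's inequality gives $\Pr(N>2m_n)\le m_n/(m_n+1)^2\le1/4$. Thus the label vectors with $m_n\le N\le2m_n$ have total weight at least $1/4$. They all satisfy $|S_1|,|S_2|\ge m_n$, and one of them satisfies the stated inequality. ∎

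**Proof of Theorem 4.** Take $\delta=\delta_n$. For standard normal $\xi$ we have $\mathbb Ef_\delta(\xi)^2=(1-\delta^2)^{-1/2}\le e^{\delta^2}$. Therefore
$$
\mathbb E\prod_j\Lambda_n(W_j)^2\le\bigl(1+\pi_n^2e^{n\delta_n^2}\bigr)^{J_n}\le\exp\bigl(m_n^2e^{n\delta_n^2}/J_n\bigr)=O(1).
$$
By the Cauchy–Schwarz inequality, $\mathbb M_n(\tilde G_n\ne1)\to0$. Lemma 6 gives the result. ∎

**Proof of Theorem 5.** *Sufficiency.* By (i), a sequence $\lambda_n$ as in the statement exists, and for any such sequence $r_n\to0$. If $m_n\to\infty$, then [C1] holds with an interval on which the finitely many coefficients are pairwise distinct.

Suppose instead that $\Theta$ has the unique continuation property. The set $\{\sigma^{-2}:\sigma\in\Theta\}$ is compact and metrizable in the weak\* topology, and $\rho_I$ is continuous on it by dominated convergence. Hence the infimum defining $\rho_{I,I'}(\sigma_g^*,\sigma_k^*)$ is attained. If it were zero, one member of $\Theta$ would agree with $\sigma_g^*$ on $I$ and with $\sigma_k^*$ on $I'$, which forces $g=k$. Thus [C2] holds. In both cases Theorem 1 applies.

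For necessity, it suffices to construct models along a subsequence. The other values of $n$ can be filled in with any admissible models having the same coefficients.

*Necessity of (ii).* Suppose that $m_n\le m$ along a subsequence, and that distinct $\sigma,\tau\in\Theta$ agree almost everywhere on an interval $I$. Take zero drifts, and start all processes at the centre of $I$. In the first model, all coefficients equal $\sigma$. In the second, $m_n$ of them are replaced by $\tau$.

By uniqueness in law, the two path laws coincide on the event that the path stays in the interior of $I$ up to time $T$. This event has a probability $p>0$, because the path is a Brownian motion run up to a time at most $d^2T$. The total variation distance between the two models is therefore at most $1-p^m$. The two error probabilities of any estimator sum to at least $p^m$.

*Necessity of (i).* Suppose that $\pi_n\le e^{-\gamma n}$ along a subsequence, for some $\gamma>0$. Then $J_n\ge3m_n$ eventually. Fix $\delta\in(0,1/2]$ with $(1-\delta)^{-1/2}\le\min(d,e^{\gamma/2})$.

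Both $f_\delta$ and $|f_\delta'|$ are bounded by $(1-\delta)^{-1/2}$. Under Wiener measure, the Clark–Ocone formula gives $\Lambda_n=1+\int_0^T\psi_t\,dX_t$, where $\psi_t=\mathbb E[\partial\Lambda_n/\partial\Delta_i\mid\mathcal F_t]$ for $t\in(t_{i-1},t_i]$. Hence
$$
|\psi_t|\le\pi_n(1-\delta)^{-n/2}h^{-1/2}\le e^{-\gamma n/2}h^{-1/2}.
$$
Also $\Lambda_n\ge1/2$. By Girsanov's theorem, under the measure with density $\Lambda_n$ the path has diffusion coefficient 1 and drift
$$
b_t=\frac{\psi_t}{\mathbb E[\Lambda_n\mid\mathcal F_t]},\qquad |b_t|\le2e^{-\gamma n/2}h^{-1/2}\to0 .
$$
Thus $\mathbb M_n$ is exactly the law of the observations in a model with $G^*=1$ that satisfies [A1]–[A3]. A consistent estimator must have $\mathbb M_n(\tilde G_n\ne1)\to0$. By Lemma 6, it then fails for a sequence of two-cluster models with the fixed coefficients $1$ and $\sqrt{1-\delta}$, both of which belong to $\Theta$. ∎

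## 6. Appendix

### 6.1. Proof of Lemma 2

We first bound the resolvent in the supremum norm by a localized energy estimate, in the spirit of Stewart [21]. Let $f\in C_0(\mathbb R)$ be complex-valued, $\operatorname{Re}\zeta>0$ and $u=(\zeta-\mathcal L)^{-1}f$. Then $u''=2q(\zeta u-f)$, so $u$, $u''$ and hence $u'$ are bounded. Fix $x_0$, and put
$$
\eta=|\zeta|^{1/2}/d,\qquad w(x)=e^{-\eta|x-x_0|},\qquad \alpha=\int|u'|^2w,\qquad \beta=\int|u|^2w .
$$
Multiplying the equation by $\bar uw$ and integrating by parts, we get
$$
\alpha+2\zeta\int q|u|^2w=2\int qf\bar uw-\int u'\bar uw' .
$$
Since $\operatorname{Re}\zeta>0$, the modulus of the left-hand side is at least $(\alpha+2\eta^2\beta)/\sqrt2$. The modulus of the right-hand side is at most
$$
2d^2\|f\|_\infty(2\beta/\eta)^{1/2}+\tfrac12(\alpha+\eta^2\beta).
$$
Hence $S=\alpha+\eta^2\beta$ satisfies $S\le C\|f\|_\infty S^{1/2}\eta^{-3/2}$, that is, $S\le C\|f\|_\infty^2\eta^{-3}$. It follows that
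$$
|u(x_0)|^2=-\int_{x_0}^\infty(|u|^2w)'\le2(\alpha\beta)^{1/2}+\eta\beta\le2S/\eta\le C\|f\|_\infty^2|\zeta|^{-2}.
$$
Thus $\|(\zeta-\mathcal L)^{-1}\|\le C/|\zeta|$ for $\operatorname{Re}\zeta>0$, with $C$ depending only on $d$.

We now use the following standard result [8, Theorem II.4.6 and its proof]. A strongly continuous contraction semigroup with this resolvent bound is analytic and satisfies $\|\mathcal LP_t\|\le C'/t$ for all $t>0$, where $C'$ depends only on $C$. In particular,
$$
\|\mathcal L^2P_t\|\le\|\mathcal LP_{t/2}\|^2\le4C'^2/t^2 .
$$
Let
$$
\mathcal E=\tfrac12(P_0+P_h)-\frac1h\int_0^hP_s\,ds .
$$
For $k\ge1$, the error formula of the trapezoidal rule gives
$$
P_{kh}\mathcal E=\frac1{2h}\int_0^hs(h-s)\,\mathcal L^2P_{kh+s}\,ds,\qquad\text{so}\qquad\|P_{kh}\mathcal E\|\le C/k^2 .
$$
The operator $P_{kh}\mathcal E$ is given by a signed kernel. Its norm on $C_0(\mathbb R)$ is the supremum, over starting points, of the total variation of this kernel. The same bound therefore holds on all bounded Borel functions. Since $\|\mathcal E\|\le2$, the series
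$$
\Gamma=\tfrac12P_0+\sum_{k\ge0}P_{kh}\mathcal E
$$
converges in norm, and $\|\Gamma\|\le C$. Telescoping gives
$$
(P_h-P_0)\Gamma=\tfrac12(P_h-P_0)-\mathcal E=\frac1h\int_0^hP_s\,ds-P_0. \qquad\blacksquare
$$

### 6.2. Proof of Lemma 4

We first work under $\mathbb Q$. By the Dambis–Dubins–Schwarz theorem, $X_t=X_0+B_{\langle X\rangle_t}$, where $B$ is a Brownian motion independent of $X_0$. The local times of $X$ and $B$ satisfy
$$
L^B_{T/d^2}(v-X_0)\le L_T(v)\le L^B_{d^2T}(v-X_0). \tag{6.1}
$$
At a fixed positive time, Brownian local time is continuous in space and strictly positive in the interior of the range, and its supremum has all moments; see [20, Chapters VI and XI].

Let $[t]$ be the last sampling time before $t$, and put $\omega=\sup_{t\le T}|X_t-X_{[t]}|$. Then $\mathbb E_{\mathbb Q}\omega^8\le Cnh^4\le Cn^{-3}$. If $v$ is not an observed state, then
$$
\ell_i(v)=|X_{t_i}-v|-|X_{t_{i-1}}-v|-\operatorname{sgn}(X_{t_{i-1}}-v)\Delta_i .
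$$
Comparing with Tanaka's formula, we have for almost every $v$, almost surely,
$$
\hat L_n(v)-L_T(v)=\int_0^T\{\operatorname{sgn}(X_t-v)-\operatorname{sgn}(X_{[t]}-v)\}\,dX_t .
$$
The integrand vanishes unless $|X_t-v|\le\omega$. By the occupation formula, the quadratic variation of this integral is at most $8\omega\sup L_T$. The Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities, with (6.1), give
$$
\mathbb E_{\mathbb Q}|\hat L_n(v)-L_T(v)|^8\le Cn^{-3/2}.
$$
By Fubini's theorem and Markov's inequality, for all $a,R>0$,
$$
\mathbb Q\Bigl(\mathrm{Leb}\{|v|\le R:|\hat L_n(v)-L_T(v)|>a\}>1/n\Bigr)\le CRa^{-8}n^{-1/2}.
$$

The path visits every point where $L_T>0$, and $\omega\to0$ in probability. Hence, for fixed $a$, $\eta$ and $R$, the following holds outside an event whose $\mathbb Q$-probability tends to zero, uniformly in $\sigma$ and in the initial law:

$(*)$ $X$ covers at level $a$ every interval $I\subset[-R,R]$ such that $L_T\ge2a$ on the $\eta$-neighbourhood of $I$.

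(a) Choose $R\ge1$ with $\mathbb P(X_j^*>R)\le\varepsilon/2$ for all $j$ and $n$. By (6.1), the $\mathbb Q$-probability that $L_T\ge2a$ on $[X_0-2a,X_0+2a]$ tends to one as $a\to0$, uniformly in $\sigma$ and in the initial law. Apply $(*)$ with $\eta=a$ and with $R+1$ in place of $R$, and then Lemma 1(b). For small $a$ and large $n$, we obtain
$$
\mathbb P\bigl(X^*\le R,\ X\text{ does not cover }[X_0-a,X_0+a]\text{ at level }a\bigr)\le\varepsilon/2 .
$$
Let $\mathcal I$ consist of the intervals of radius $a/2$ centred at the points of a finite $(a/2)$-dense subset of $\mathcal X\cap[-R,R]$. If $|X_0|\le R$, one of them lies in $[X_0-a,X_0+a]$. This proves (a).

(b) Choose $R_0$ such that $I\subset[-R_0,R_0]$ and $\mathbb P(|X_{j,0}|\le R_0)\ge1/2$ for all $j$ and $n$. There are $a\in(0,1)$ and $p'>0$ such that $L^B_{T/d^2}\ge2a$ on $[-2R_0-1,2R_0+1]$ with probability $p'$. By (6.1), $(*)$ and the independence of $B$ and $X_0$, the process covers $I$ at level $a$ with $\mathbb Q$-probability at least $p'/2-o(1)$.

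By [A3], there is $R\ge1$, independent of $j$ and $n$, with $\mathbb Q(X^*>R)\le p'/4$. For large $n$, the second inequality in Lemma 1(b) gives
$$
\mathbb P(X\text{ covers }I\text{ at level }a)\ge e^{-2CR^2}(p'/5)^2. \qquad\blacksquare
$$
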